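# Adaptive Interventions with Discontinuous Goals under Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Health goals are usually targets that are either met or missed, and the outcomes they refer to are rarely Gaussian. Mandyam et al. (2024) showed that users with different goals can share one linear outcome model, provided that the goals are Lipschitz, the noise is Gaussian and users are treated one at a time. We remove all three conditions. For polynomially bounded integer features in dimension $d$, we give a polynomial-time algorithm with regret $\widetilde O(d\sqrt N+dP)$ over $N$ decisions made $P$ at a time, and we prove a matching lower bound. The goals may be any adaptively chosen utilities of bounded variation. The noise law is unknown and unrestricted, and the regression coefficients need not be bounded. Thompson sampling attains the same rate in Bayesian regret under every prior on the coefficients and the noise law. Both results follow from a confidence band for the whole outcome distribution whose width depends only on the observed features. We then show that $\sqrt N$ regret is attainable for all bounded measurable goals, when the coefficients have finite precision and the contexts and goals are fixed in advance. In that generality, an efficient algorithm would break learning parity with noise.

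**Data and Code Availability.** This work is theoretical and uses no data or code.

## 1. Introduction

A person who wants to walk 8,000 steps a day cares about the chance of reaching that number. Another person may want to sleep between seven and nine hours. An adaptive intervention should serve each person's goal while learning from everyone's data.

Mandyam et al. (2024) proposed a model for this problem. Outcomes follow a linear model common to the cohort, and each user supplies a known utility that may change over time. They proved $\widetilde O(d\sqrt N)$ Bayesian regret for Lipschitz utilities and Gaussian noise. They left three questions open: whether similar guarantees hold for discontinuous goals such as indicators, what happens under parallel treatment assignment, and whether personal goals change how one should explore.

The first question is really about the noise. Gaussian noise smooths an indicator into a Lipschitz function of the mean, but an unknown noise law need not smooth anything. If the noise has an atom, an arbitrarily small error in the coefficients can change a success probability by a constant. If it has heavy tails, least squares may not converge at all. The accuracy that a goal requires thus depends on the noise law, and the learner does not know that law.

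We show that the noise laws which demand more accuracy also supply it. A goal is sensitive to small shifts only if some short interval carries substantial noise mass. Observations in that interval locate the coefficients to a correspondingly fine scale. The two effects cancel for every noise law.

Our contributions are as follows.

1. We construct a confidence band for the conditional distribution function of the outcome. It holds for adaptively collected data, every noise law and every coefficient vector (Theorem 1).
2. We obtain minimax-optimal regret, up to logarithms, for all goals of bounded variation under parallel assignment. The bound holds for a polynomial-time optimistic algorithm and, in the Bayesian sense, for Thompson sampling with any prior. Exploration that ignores the goals has near-optimal worst-case simple regret (Theorems 2 and 3). This addresses all three questions above.
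3. We prove $\sqrt N$ regret for arbitrary bounded goals, including non-additive goals over several outcomes, and show that this larger problem is computationally hard under a standard assumption (Theorem 4).

## 2. Related Work

Linear bandits have minimax regret $\widetilde\Theta(d\sqrt N)$ under sub-Gaussian noise (Dani et al., 2008; Abbasi-Yadkori et al., 2011). Parallel assignment (Chan et al., 2021) and reward-independent exploration (Zanette et al., 2021) have been analyzed in that model. Heavy-tailed versions assume a finite moment (Shao et al., 2018), or symmetry together with a tail bound (Zhong et al., 2021). These results control error on the scale of the outcome, which does not control the probability of meeting a target.

Several papers optimize other features of the outcome distribution. Saux and Maillard (2023) treat a fixed risk measure under a curvature condition on its loss. Zhang et al. (2022) and Hu et al. (2025) learn conditional distribution functions that are mixtures of known basis distributions. Our model has no known basis, since both the noise law and its shift are unknown.

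Linear models with unknown noise also arise in pricing. Golrezaei et al. (2019) obtain $\sqrt N$ regret from observed bids, under regularity conditions on the noise and with i.i.d. contexts. For bounded noise with atoms, Xu and Wang (2022) obtain $N^{3/4}$. Xu and Wang (2026) improve this to $N^{2/3}$ for well-conditioned i.i.d. contexts. Their feedback is binary, whereas we observe the outcome. We know of no earlier $\sqrt N$ bound for threshold goals under unrestricted noise and adaptive contexts.

Our estimator is built from regression quantiles (Koenker and Bassett, 1978), analyzed through the decomposition of Knight (1998). Its selection step resembles the shorth (Andrews et al., 1972). The closest statistical work is on regression with oblivious outliers (d'Orsi et al., 2021; Diakonikolas et al., 2025). It shows that a small concentrated part of the noise suffices for estimation, given a well-spread design that is independent of the noise. We must find that part at an unknown location and scale, under a design that depends on past noise.

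We borrow several tools. Removal of high-leverage points, with guarantees in terms of bit length, is due to Dunagan and Vempala (2004). Lemma 1 is a form of the online leverage bound of Woodruff and Yasuda (2022). We also use the list-counting argument of Russo and Van Roy (2013), their reduction from posterior sampling to confidence bounds (2014), the expert coding of Ben-David et al. (2009), the layering of Auer (2002), and dissociated sets (Tao and Vu, 2006).

## 3. Preliminaries

There are $P$ users and $T$ rounds. We number the $N=PT\ge2$ decisions in order and write $t(n)$ for the round of decision $n$. At the start of a round, the learner sees, for each decision $n$ in that round and each action $a\in[A]$, a feature vector $\phi_n(a)\in\Phi\subseteq\mathbb R^d$ and a utility $U_n(\cdot,a):\mathbb R^M\to[0,1]$. These may depend arbitrarily on earlier rounds. The learner chooses all $P$ actions and then observes

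$$y_n=\Theta\phi_n+\varepsilon_n,\qquad \phi_n=\phi_n(a_n).$$

The matrix $\Theta$ has rows $\theta_1,\dots,\theta_M$. The noise vectors of a round are i.i.d. with law $F$ and independent of everything that precedes them. Both $\Theta$ and $F$ are unknown and arbitrary. We write $F_m$ for the $m$th marginal distribution function. The reward and regret are

$$r_n(a)=\int U_n(\Theta\phi_n(a)+e,\,a)\,dF(e),\qquad \mathrm{Reg}(N)=\sum_{n=1}^N\Big(\max_a r_n(a)-r_n(a_n)\Big).$$

For $L\ge1$, let $\mathcal U_L$ be the class of utilities $U(y)=\sum_m U_m(y_m)$ with values in $[0,1]$ whose components have total variations summing to at most $L$. Thresholds have $L=1$ and target ranges have $L=2$. The class is closed under weighted averages and contains constants, which can encode preferences over actions.

Write $z=(1,\phi)$. We say that $z$ is *dominated* by $z_1,\dots,z_j$ if $zz^\top\preceq\sum_i z_iz_i^\top$. Equivalently, $z=\sum_i\alpha_iz_i$ for some $\alpha$ with $\|\alpha\|_2\le1$. Let $D(\Phi)$ be the supremum of the lengths of sequences from $\Phi$ in which no $z_j$ is dominated by its predecessors.

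**Lemma 1.** If $\Phi\subseteq\{-K,\dots,K\}^d$ with $K\ge1$, then $D(\Phi)\le 2(d+1)\log_2\!\big(4(d+1)K^2\big)$.

The learner knows an integer $D\ge D(\Phi)$. We assume $D\le N$, since our upper bounds are otherwise trivial. The letters $C$ and $c$ denote absolute positive constants.

## 4. Methods

### Algorithm

For a set $I$ of decisions, let $V(I)=\sum_{i\in I}z_iz_i^\top$. Call $I$ *$k$-balanced* if $k\,z_iz_i^\top\preceq V(I)$ for all $i\in I$. Unions of $k$-balanced sets are $k$-balanced. Hence every set has a largest $k$-balanced subset, its *$k$-core*, which is found by deleting violators one at a time.

A vector $\phi$ is *$k$-supported in round $t$* if $k\,zz^\top\preceq V(\mathcal C)$, where $\mathcal C$ is the $k$-core of the decisions before round $t$. Comparing first diagonal entries shows that this forces $|\mathcal C|\ge k$.

Fix $\delta\in(0,1)$ and a large absolute constant $C_0$. Let $J$ be the least power of two with $J\ge N$, and set

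$$\beta=\big\lceil C_0\big(D\log^2(2N)+\log(M/\delta)\big)\big\rceil,\qquad k_\gamma=64\beta/\gamma^2\quad\text{for }\gamma\in\{2^{-7},2^{-8},\dots\}.$$

Given $t$ and $\phi$, take the smallest $\gamma$ for which $\phi$ is $k_\gamma$-supported. Since $k_\gamma\le N$, this $\gamma$ is a multiple of $1/J$. Define the *width* $\Delta_t(\phi)=73\gamma$, and compute $\widehat F_{t,m}(\cdot\mid\phi)$ for each outcome $m$ by Algorithm 1. If no such $\gamma$ exists, let $\Delta_t(\phi)=1$ and let $\widehat F_{t,m}$ be any distribution function.

**Algorithm 1: Estimating the distribution of one outcome.** Sums run over decisions before round $t$, and $y_i$ denotes the $m$th outcome. Put $k=k_\gamma$, let $\mathcal C$ be the $k$-core, and fix the feature vector $\phi^\circ$ of one of its members. Call $z$ *near* if $k\,zz^\top\preceq16V(\mathcal C)$.

1. **Weights.** Find a matrix $G$ with $R=\lceil32\log(4N)\rceil$ rows such that $\|Gz_i\|\le1$ for $i\in\mathcal C$ and $\|Gz_i\|\ge2$ for every past $z_i$ that is not near. Set $w_i=\omega(Gz_i)$, where $\omega(g)=\min\{1,(2-\|g\|)_+\}$.
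2. **Regression quantiles.** For each level $u\in J^{-1}\mathbb Z\cap(0,1)$, let $\hat\vartheta_u$ minimize $\sum_iw_i\rho_u(y_i-z_i^\top\vartheta)$, where $\rho_u(e)=e(u-\mathbf 1\{e<0\})$. Let $\hat\theta_u$ be its last $d$ coordinates.
3. **Block medians.** For each $p\in\gamma\mathbb Z\cap[4\gamma,1-68\gamma]$, let $\mu_p(\phi')$ be a median of $\hat\theta_u^\top(\phi'-\phi^\circ)$ over the levels $u\in[p,p+64\gamma)$.
4. **Selection.** Let $\hat q_p$ be the left-continuous quantile function of the residuals $y_i-\mu_p(\phi_i)$, weighted by $w_i$. Choose $\hat p$ to minimize $\widehat H_p=\hat q_p(p+66\gamma)-\hat q_p(p-2\gamma)$.
5. **Output.** Return
$$\widehat F_{t,m}(x\mid\phi)=\frac{\sum_iw_i\mathbf 1\{y_i-\mu_{\hat p}(\phi_i)+\mu_{\hat p}(\phi)\le x\}}{\sum_iw_i}.$$

Steps 2–4 find the quantile levels at which the noise is most concentrated. Step 1 removes high-leverage observations. Whether an observation has high leverage depends on later features, and hence possibly on its own noise. Passing the filter through a matrix with few rows keeps this dependence small.

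A random projection produces $G$ (Appendix A.2), and Step 2 consists of linear programs. The algorithm therefore runs in expected polynomial time.

We study three policies.

- **Optimism.** Let $\hat r_n(a)=\sum_m\int U_{n,m}(x,a)\,d\widehat F_{t(n),m}(x\mid\phi_n(a))$. Play a maximizer of $I_n(a)=\min\{1,\hat r_n(a)+L\Delta_{t(n)}(\phi_n(a))\}$.
- **Thompson sampling.** Draw $(\Theta,F)$ from its posterior given everything observed, and play the action that is optimal for the draw. Unlike the rule of Mandyam et al., this averages the utility over the noise instead of evaluating it at a sampled mean.
- **Goal-free exploration.** Play the action of largest width. After $N$ decisions, serve any new user by maximizing $\hat r$.

### Theoretical results

**Theorem 1 (Distribution-free confidence band).** For every $\Theta$ and $F$ and every policy, with probability at least $1-\delta$,

$$\sup_{x\in\mathbb R}\big|\widehat F_{t,m}(x\mid\phi)-F_m(x-\theta_m^\top\phi)\big|\le\Delta_t(\phi)$$

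for all $t\le T+1$, $m\in[M]$ and $\phi\in\mathbb R^d$. Moreover, on every trajectory,

$$\sum_{n=1}^N\Delta_{t(n)}(\phi_n)\le C\big(\sqrt{\beta DN}+DP\big).$$

**Theorem 2 (Regret).** Suppose all utilities belong to $\mathcal U_L$.

(a) For every $\Theta$ and $F$, with probability at least $1-\delta$, optimism satisfies
$$\mathrm{Reg}(N)\le CL\Big(D\sqrt N\log(2N)+\sqrt{DN\log(M/\delta)}+DP\Big).$$

(b) For every prior on $(\Theta,F)$, Thompson sampling has Bayesian regret at most $CL\big(D\sqrt N\log(2NM)+DP\big)$.

(c) Let $P=1$ and $\delta=1/N$, and let the menus $(\phi_n(a))_{a\in[A]}$ be i.i.d. After goal-free exploration, the action $\hat a$ recommended on a fresh menu satisfies
$$\mathbb E\sup_U\Big(\max_a r(a)-r(\hat a)\Big)\le \frac{CLD\log(2NM)}{\sqrt N}.$$
The supremum is over all assignments of utilities in $\mathcal U_L$ to the actions.

**Theorem 3 (Lower bounds).** The following hold even with $M=1$, unit-variance Gaussian noise and threshold goals.

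(a) For $\Phi=\{-1,1\}^d$ and $A=2^d$, every policy has worst-case expected regret at least $c\min\{N,d\sqrt N+dP\}$. Every recommendation rule has worst-case simple regret at least $c\min\{1,d/\sqrt N\}$.

(b) For every $\Phi$, with $P=1$ and $A=2$, every policy has worst-case expected regret at least $c\sqrt{N\min\{D(\Phi),N\}}$.

Thus, for integer features bounded by a polynomial in $N$, constant $L$ and an unrestricted number of actions, the minimax regret over all noise laws is

$$\widetilde\Theta\big(\min\{N,\ d\sqrt N+dP\}\big).$$

Up to logarithms, an arbitrary unknown noise law is no harder than a Gaussian one. Theorems 2(a) and 3(b) also show that a feature set admits sublinear regret, uniformly over $\Theta$ and $F$, exactly when $D(\Phi)<\infty$.

An interval of real numbers has $D(\Phi)=\infty$, so real features require some scale information. It enters only through a logarithm.

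**Corollary 1 (Real features).** Suppose $\|\phi\|_\infty\le1$, $\|\theta_m\|_1\le S$, and each $F_m$ gives mass at most $1/N$ to every interval of length $\eta$, where $S,\eta>0$ are known. Then the bound of Theorem 2(a) is attainable with probability $1-2\delta$ and $D=O\big(d\log(2+dNMS/(\eta\delta))+d\log(2d)\big)$.

Every atomless law satisfies this condition for some $\eta$. Our last result drops all regularity of the goals.

**Theorem 4 (Arbitrary goals).** Let $P=1$ and $\Phi\subseteq\{-K,\dots,K\}^d$, and let $\Theta$ belong to a known finite set $\mathcal T$. Let the features and utilities be fixed in advance and revealed online. The utilities may be any measurable maps $\mathbb R^M\to[0,1]$.

(a) There is a policy such that, for every $F$, with probability at least $1-\delta$,
$$\mathrm{Reg}(N)\le Cd\log(2dK)\sqrt{N\log(2NA|\mathcal T|/\delta)}.$$

(b) Let $M=1$, $A=2$ and $\Phi=\mathcal T=\{0,1\}^d$. Suppose a polynomial-time policy has expected regret at most $\mathrm{poly}(d)N^{1-c}$ for all $F$ and all such utilities. Then noisy parities with noise rate $1/4$ can be distinguished from random labels in polynomial time.

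The proofs are in Appendices A–D.

## 5. Discussion

In a shared linear outcome model, goals of bounded variation can be served efficiently at the usual linear-bandit rate, whatever the noise law. Arbitrary bounded goals remain learnable at rate $\sqrt N$ under the conditions of Theorem 4, but they can encode hard computational problems.

Several limitations remain. The noise must be additive, with a law common to all users and actions, so user-specific variances and clipped outcomes are not covered. For high-precision features, our bounds leave a gap between $\sqrt D$ and $D$. The lower bound $d\sqrt N$ uses many actions, and a better dependence on $d$ may be possible when $A$ is small. We do not claim that the dependence on $d$ in Theorem 4(a) is optimal. Finally, our constants were chosen for ease of proof, and we have not evaluated the algorithm empirically.

## Appendix A. Confidence Band Proof

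### A.1 The sum of the widths

*Proof of Lemma 1.* Let $z_1,\dots,z_\ell$ be a sequence in which no vector is dominated by its predecessors, and let $r\le d+1$ be its rank. Keep $r$ coordinates on which projection is injective on the span. This preserves linear relations and integrality, so we may assume the vectors span $\mathbb R^r$.

Call $z_i$ *new* if it is outside the span of its predecessors, and define

$$W_j=\sum_{i\le j}z_iz_i^\top+\sum_{i>j,\ z_i\text{ new}}z_iz_i^\top .$$

The matrix $W_0$ is integral and positive definite, so $\det W_0\ge1$. If $z_j$ is new, then $W_j=W_{j-1}$.

Otherwise, choose $v$ with $(z_j^\top v)^2>\sum_{i<j}(z_i^\top v)^2$. The later new vectors are independent modulo the span of $z_1,\dots,z_j$. We can therefore make $v$ orthogonal to them without changing either side of this inequality. Hence $z_j^\top W_{j-1}^{-1}z_j>1$, and $\det W_j>2\det W_{j-1}$.

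By Hadamard's inequality, $2^{\ell-r}\le\det W_\ell\le(\ell K^2)^r$. With $x=\ell/(d+1)$, this gives $x\le\log_2(2(d+1)K^2)+\log_2x$. The bound $\log_2x\le x/2+1$ completes the proof. ∎

**Lemma 2.** For every integer $k\ge1$, at most $D(k+P)$ decisions $n$ have a vector $\phi_n$ that is not $k$-supported in round $t(n)$.

*Proof.* Let $B$ be the set of these decisions, and put $k'=k+P$. Suppose the $k'$-core $\mathcal C$ of $B$ is nonempty. Let $I'$ consist of its members from the latest round represented in it, and let $I=\mathcal C\setminus I'$. Since $|I'|\le P$, we have $V(I')\preceq(P/k')V(\mathcal C)$. Therefore

$$V(I)\succeq(k/k')V(\mathcal C)\succeq k\,z_nz_n^\top\qquad\text{for all }n\in\mathcal C.$$

So $I$ is a $k$-balanced set from earlier rounds, and the members of $I'$ were $k$-supported. This contradicts $I'\subseteq B$.

The deletion procedure thus removes all of $B$. List $B$ in reverse order of deletion. Then $k'z_jz_j^\top\not\preceq\sum_{i<j}z_iz_i^\top$ for each $j$. Distribute the vectors in this order among $k'$ initially empty lists, appending each to a list that does not dominate it. Such a list exists, since otherwise summing $k'$ dominations contradicts the preceding relation. Each list has length at most $D$. ∎

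If $\Delta_t(\phi)>73\gamma$, then $\phi$ is not $k_\gamma$-supported. For each dyadic $\gamma_0\le2^{-7}$, Lemma 2 therefore gives

$$\sum_n\Delta_{t(n)}(\phi_n)\le73\gamma_0N+\sum_{\substack{\gamma\text{ dyadic}\\ \gamma_0\le\gamma\le2^{-7}}}146\gamma\,D\Big(\frac{64\beta}{\gamma^2}+P\Big)\le C\Big(\gamma_0N+\frac{D\beta}{\gamma_0}+DP\Big).$$

Choose $\gamma_0$ within a factor of two of $\sqrt{D\beta/N}$. If that quantity exceeds $2^{-7}$, use the trivial bound $N$ instead. This proves the second assertion of Theorem 1.

### A.2 The weights

Let $\Pi$ project onto the kernel of $V(\mathcal C)$, and put $Q=kV(\mathcal C)^++\kappa\Pi$. For $\kappa$ large enough, $z_i^\top Qz_i\le1$ on the core, and $z_i^\top Qz_i>16$ for every past vector that is not near.

Take the Johnson–Lindenstrauss map $G=\sqrt{2/(3R)}\,\Gamma Q^{1/2}$, where $\Gamma$ has independent standard normal entries. The standard bound $\Pr(|\chi_R^2/R-1|>1/2)\le2e^{-R/32}$ shows that, with probability at least $1/2$,

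$$\tfrac13z_i^\top Qz_i\le\|Gz_i\|^2\le z_i^\top Qz_i\qquad\text{for all past }i.$$

Such a $G$ meets the requirements of Step 1. We resample until they are met.

The resulting weights equal $1$ on the core, so $\sum_iw_i\ge k$. Every vector with positive weight is near. Writing $\|v\|_w^2=\sum_iw_i(z_i^\top v)^2$, we also have

$$|z^\top v|\le4\|v\|_w/\sqrt k\qquad\text{for all near }z\text{ and all }v.\tag{1}$$

### A.3 Uniform concentration

Fix an outcome and drop its index $m$. Let $q(u)=\inf\{x:F(x)\ge u\}$. Using auxiliary randomization at atoms, write $\varepsilon_i=q(\xi_i)$. Here $\xi_i$ is uniform on $(0,1)$ and independent of $z_1,\dots,z_i,\xi_1,\dots,\xi_{i-1}$.

**Lemma 3.** Let $f:\mathbb R^r\times(0,1)\to\mathbb R$ be measurable. Suppose that $f(\cdot,\xi)$ is $\Lambda$-Lipschitz, that $f(g,\xi)=0$ when $\|g\|\ge3$, and that $\int_0^1e^{f(g,\xi)}d\xi\le1$ for all $g$. With probability at least $1-\delta'$, for all $n\le N$ and all $G\in\mathbb R^{r\times(d+1)}$,

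$$\sum_{i\le n}f(Gz_i,\xi_i)\le\Lambda+D\log\big(1+N(7N^2)^r\big)+\log(1/\delta').$$

*Proof.* Take a net of the radius-3 ball with mesh $1/(N\sqrt D)$ and at most $(7N^2)^r$ points. A *code* is a set $S\subseteq[N]$ of size at most $D$, together with a net point $g_s$ for each $s\in S$. There are at most $(1+N(7N^2)^r)^D$ codes.

A code determines a sequence $\hat g_i$ as follows.

- If $i\in S$, put $\hat g_i=g_i$.
- Otherwise, if $z_i$ is dominated by $(z_s)_{s\in S,\,s<i}$, take the minimum-norm representation $z_i=\sum_s\alpha_sz_s$ and put $\hat g_i=\sum_s\alpha_sg_s$.
- Otherwise, let $\hat g_i$ be a fixed vector of norm $3$.

For a fixed code, $\hat g_i$ depends only on $z_1,\dots,z_i$. Hence $\exp\sum_{i\le n}f(\hat g_i,\xi_i)$ is a supermartingale. Ville's inequality and a union bound give the claimed estimate, without the term $\Lambda$, for all decoded sequences and all $n$.

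Now take any $G$. Scan the indices in order, adding $i$ to $S$ when $\|Gz_i\|<3$ and $z_i$ is not dominated by the vectors already in $S$. Then $|S|\le D$. Label each $s\in S$ by a net point nearest to $Gz_s$. In the first two decoding cases, $\|\hat g_i-Gz_i\|\le1/N$, since $\|\alpha\|_1\le\sqrt D$. In the third case both vectors have norm at least $3$, so $f$ vanishes at both. The two sums differ by at most $\Lambda$. ∎

We apply the lemma to two families of functions.

*First family.* For a level $u$, define

$$\lambda_u(a,\xi)=\rho_u(\xi-u-a)-\rho_u(\xi-u)=\int_0^a\big(\mathbf 1\{\xi\le u+s\}-u\big)\,ds.$$

For $a\in[-u,1-u]$, this has mean $a^2/2$ and takes values in an interval of length $|a|$. Let $\bar a$ be $a$ clipped to $[-u,1-u]$. For $(g,a)\in\mathbb R^{R+1}$, set

$$f((g,a),\xi)=2\,\omega(g)\,\omega(a)\big(\bar a^2/4-\lambda_u(\bar a,\xi)\big).$$

With $b=\omega(g)\omega(a)\in[0,1]$, Hoeffding's lemma gives $\log\mathbb Ee^f\le-b\bar a^2/2+b^2\bar a^2/2\le0$.

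*Second family.* For a level $u$, a dyadic $\gamma\in[1/J,2^{-7}]$ and either sign, set

$$f(g,\xi)=\omega(g)\big(\pm4\gamma(\mathbf 1\{\xi\le u\}-u)-2\gamma^2\big).$$

Hoeffding's lemma gives $\log\mathbb Ee^f\le2\gamma^2(\omega(g)^2-\omega(g))\le0$.

All these functions vanish outside the open ball of radius $3$ and are Lipschitz with an absolute constant. There are $O(N\log(2N))$ of them for each outcome. If $C_0$ is large enough, then with probability at least $1-\delta$ every sum in Lemma 3 is at most $\beta$, for both families and all outcomes. **The rest of the proof is deterministic on this event.**

Fix a run of Algorithm 1. Apply the first family to $G$ with an extra row $v^\top$. Whenever $z_i^\top v\in[-u,1-u]$ for all $i$ with $w_i>0$, this gives

$$\sum_iw_i\lambda_u(z_i^\top v,\xi_i)\ge\tfrac14\|v\|_w^2-\tfrac12\beta.\tag{2}$$

Let $\Xi(u)=\sum_iw_i\mathbf 1\{\xi_i\le u\}/\sum_iw_i$. At each level $u$, the second family gives $|\Xi(u)-u|\le\gamma/2+\beta/(4\gamma k)$. By the choice of $k$ and monotonicity,

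$$|\Xi(u)-u|<\gamma\ \text{ at every level},\qquad|\Xi(u)-u|\le2\gamma\ \text{ for all }u\in[0,1].\tag{3}$$

### A.4 Regression at regular levels

Call a level $u\in(\gamma,1-\gamma)$ *$\sigma$-regular* if $|q(u')-q(u)|\le\sigma|u'-u|$ for all levels $u'$ with $|u'-u|\le\gamma$. Write $\vartheta_u=(q(u),\theta)$.

**Lemma 4.** If $u$ is $\sigma$-regular, then $|z^\top(\hat\vartheta_u-\vartheta_u)|\le\sigma\gamma$ for every near $z$.

*Proof.* A $0$-regular level is $\sigma$-regular for every $\sigma>0$, so it suffices to treat $\sigma>0$. Put $e_i=\varepsilon_i-q(u)$ and $\zeta_i=\xi_i-u$. We first show that

$$\rho_u(e_i-\sigma a)-\rho_u(e_i)\ge\sigma\big(\lambda_u(a,\xi_i)-1/J\big)\qquad\text{for }|a|\le\gamma.\tag{4}$$

For $a\ge0$, the left side equals $-u\sigma a+(\sigma a-(e_i)_+)_+$, while $\lambda_u(a,\xi_i)=-ua+(a-(\zeta_i)_+)_+$. There are three cases.

- If $\zeta_i\le0$, then $e_i\le0$, and the left side equals $\sigma\lambda_u$.
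- If $\zeta_i>\gamma$, then $\lambda_u=-ua$, and (4) is immediate.
- If $0<\zeta_i\le\gamma$, round $\xi_i$ up to a level. Regularity gives $0\le e_i\le\sigma(\zeta_i+1/J)$, and (4) follows.

For $a<0$, the two expressions are $-(1-u)\sigma|a|+(\sigma|a|-(-e_i)_+)_+$ and $-(1-u)|a|+(|a|-(-\zeta_i)_+)_+$. The same argument applies with $\xi_i$ rounded down.

Let $\mathcal L$ be the objective in Step 2, and suppose $\|v\|_w=2\sqrt\beta$. By (1), $|z_i^\top v|\le8\sqrt{\beta/k}=\gamma$ whenever $w_i>0$. Inequalities (4) and (2) yield

$$\mathcal L(\vartheta_u+\sigma v)-\mathcal L(\vartheta_u)\ge\sigma\big(\beta-\beta/2-N/J\big)>0.$$

Since $\mathcal L$ is convex, every minimizer satisfies $\|\hat\vartheta_u-\vartheta_u\|_w\le2\sigma\sqrt\beta$. Now apply (1). ∎

The next lemma uses the covering argument behind the Hardy–Littlewood maximal inequality. It plays the role usually played by a density assumption. Define

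$$H_p=q(p+65\gamma)-q(p-\gamma).$$

**Lemma 5.** For every block $p$ and every $\phi'$ such that $(1,\phi')$ is near,
$$|\mu_p(\phi')-\theta^\top(\phi'-\phi^\circ)|\le H_p/8.$$

*Proof.* Put $\sigma=H_p/(16\gamma)$. We claim that more than half of the $64\gamma J$ levels in the block are $\sigma$-regular. If $H_p=0$, all of them are.

Suppose $H_p>0$. Say that $u$ *fails on the right* if $q(u')-q(u)>\sigma(u'-u)$ for some level $u'\in(u,u+\gamma]$. Take the smallest such $u$ in the block and record $[u,u')$. Repeat with the smallest failing level that is at least $u'$.

The recorded intervals are disjoint and cover all levels that fail on the right. Their increments of $q$ sum to at most $H_p$, so their total length is less than $H_p/\sigma=16\gamma$. Hence fewer than $16\gamma J$ levels fail on the right. The same holds on the left, which proves the claim.

At a regular level, apply Lemma 4 to $(1,\phi')$ and to $(1,\phi^\circ)$. This gives $|(\hat\theta_u-\theta)^\top(\phi'-\phi^\circ)|\le2\sigma\gamma=H_p/8$. A strict majority of levels obey this bound, so every median does. ∎

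### A.5 Selection and completion of the proof

Define

$$H_p^+=q(p+67\gamma)-q(p-3\gamma)\ge H_p,\qquad h=\min_pH_p^+.$$

We show that the estimation error is at most $h/2$, and that a shift of $h/2$ changes $F$ by at most $71\gamma$.

*The estimation error.* By (3), the weighted $u$-quantile of the $\xi_i$ lies in $(u-\gamma,u+\gamma]$ for $u\in\{p-2\gamma,\ p+66\gamma\}$. By Lemma 5, each residual with positive weight is within $H_p/8$ of $\theta^\top\phi^\circ+q(\xi_i)$. At these two levels, therefore,

$$q(u-\gamma)-H_p/8\le\hat q_p(u)-\theta^\top\phi^\circ\le q(u+\gamma)+H_p/8.$$

Subtracting gives $\tfrac34H_p\le\widehat H_p\le\tfrac54H_p^+$. Since $\hat p$ minimizes $\widehat H_p$, it follows that $H_{\hat p}\le\tfrac53h$. The query $\phi$ is supported and hence near. For every $i$ with $w_i>0$, Lemma 5 now gives

$$\big|y_i-\mu_{\hat p}(\phi_i)+\mu_{\hat p}(\phi)-(\theta^\top\phi+\varepsilon_i)\big|\le H_{\hat p}/4\le h/2.\tag{5}$$

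*The effect of a shift.* We claim that

$$F(x+h/2)-F(x)\le71\gamma\qquad\text{for all }x.\tag{6}$$

This is trivial if $h=0$. Suppose $h>0$ and (6) fails at $x$. Then the open interval $(F(x),F(x+h/2))$ contains two multiples of $\gamma$ at distance $70\gamma$. They lie in $[\gamma,1-\gamma]$, so they equal $p-3\gamma$ and $p+67\gamma$ for some block $p$. The function $q$ maps both into $(x,x+h/2]$. Hence $h\le H_p^+\le h/2$, a contradiction.

*Conclusion.* We have $\varepsilon_i\le x$ exactly when $\xi_i\le F(x)$. Thus (5) implies

$$\Xi\big(F(x-h/2)\big)\le\widehat F(\theta^\top\phi+x\mid\phi)\le\Xi\big(F(x+h/2)\big).$$

By (3) and (6), both outer terms are within $73\gamma$ of $F(x)$. This proves Theorem 1. ∎

## Appendix B. Regret Proofs

*Proof of Theorem 2.* A function of total variation $\ell$ is a difference of two bounded monotone functions whose variations sum to $\ell$. The level sets of a monotone function are half-lines. Its integrals under two laws therefore differ by at most its variation times the uniform distance between the distribution functions. On the event of Theorem 1, it follows that

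$$|\hat r_n(a)-r_n(a)|\le L\Delta_{t(n)}(\phi_n(a)),\qquad 0\le I_n(a)-r_n(a)\le2L\Delta_{t(n)}(\phi_n(a)).\tag{7}$$

These bounds hold simultaneously for all utilities in $\mathcal U_L$. Let $a_n^*$ be an optimal action, with ties broken by a fixed rule.

(a) Optimism gives $r_n(a_n^*)\le I_n(a_n^*)\le I_n(a_n)$. Apply (7) and the bound on the sum of the widths.

(b) For the analysis only, construct $I_n$ with $\delta=1/N$, using independent randomness for $G$. Given that randomness and the information available at the decision, $a_n$ and $a_n^*$ have the same law. Thus $\mathbb EI_n(a_n)=\mathbb EI_n(a_n^*)$, and

$$\mathbb E\,\mathrm{Reg}(N)=\sum_n\mathbb E\big[r_n(a_n^*)-I_n(a_n^*)\big]+\sum_n\mathbb E\big[I_n(a_n)-r_n(a_n)\big].$$

Theorem 1 holds conditionally on $(\Theta,F)$, and both $I_n$ and $r_n$ take values in $[0,1]$. The right side is therefore at most $2+2L\,\mathbb E\sum_n\Delta_{t(n)}(\phi_n)$.

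(c) Cores grow as data accumulate, so $\Delta_t(\phi)$ is nonincreasing in $t$. Each menu is independent of the earlier data. For a fresh menu, then,

$$\mathbb E\max_a\Delta_{N+1}(\phi(a))\le\frac1N\sum_n\mathbb E\max_a\Delta_n(\phi_n(a))=\frac1N\,\mathbb E\sum_n\Delta_n(\phi_n).$$

By (7), the recommendation loses at most $2L\max_a\Delta_{N+1}(\phi(a))$ for every choice of utilities. The failure event contributes at most $1/N$. ∎

*Proof of Corollary 1.* Put $K=\lceil NMS/(\eta\delta)\rceil$. Round each feature to $\tilde\phi\in K^{-1}\mathbb Z^d\cap[-1,1]^d$, add an independent uniform variable on $[0,\eta]$ to each outcome, and run optimism on the modified data. Rescaling features does not change $D(\Phi)$, so Lemma 1 applies.

Rounding shifts an outcome by at most $S/K$. Shifting the uniform variable by this amount changes its law by at most $\delta/(NM)$ in total variation. With probability at least $1-\delta$, the whole interaction can therefore be coupled to one from an exact model with features $\tilde\phi$ and noise law $F*\mathrm{Unif}[0,\eta]^M$.

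Outcomes in that model differ from the original outcomes by at most $2\eta$ per coordinate. Their distribution functions thus differ by at most $2/N$, and the two regrets differ by at most $4L$. ∎

## Appendix C. Lower Bound Proof

Let $\Psi$ denote the standard normal distribution function.

*Proof of Theorem 3(b).* Let $y=z^\top\vartheta+\mathcal N(0,1)$, so the first coordinate of $\vartheta$ is the mean of the noise. Give $\vartheta$ the prior $\mathcal N(0,s^2I)$.

At each decision, offer two actions with the same vector $z$ and the goals $\mathbf 1\{y>g\}$ and $\mathbf 1\{y\le g\}$. Here $g$ is the current posterior mean of $z^\top\vartheta$. Given the history, $Z=z^\top\vartheta-g$ is a centered Gaussian, say with variance $\tau^2$. Either action has posterior expected reward $1/2$. The conditional expected regret is therefore

$$\mathbb E\,|\Psi(Z)-1/2|\ge c\min\{1,\tau\}.\tag{8}$$

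Put $D'=\min\{D(\Phi),N\}$ and $\ell=\lfloor N/D'\rfloor$. Take $z_1,\dots,z_{D'}$ with no vector dominated by its predecessors, and present each $\ell$ times in turn. Choose $v_j$ with $z_j^\top v_j=1$ and $\sum_{i<j}(z_i^\top v_j)^2<1$.

During phase $j$, the posterior precision matrix $W$ satisfies $v_j^\top Wv_j\le s^{-2}\|v_j\|^2+2\ell$. This is at most $3\ell$ for large $s$. By Cauchy–Schwarz, $\tau^2=z_j^\top W^{-1}z_j\ge1/(3\ell)$. Summing (8) gives Bayesian regret at least a constant times $D'\sqrt\ell\ge\sqrt{D'N/2}$. Some fixed $\vartheta$ has at least this expected regret. ∎

*Proof of Theorem 3(a).* First use the same prior and goals. In each of the first $\min\{d,T\}$ rounds, give all users one vector that is linearly independent of those used earlier. For large $s$, we have $\tau\ge1$ in these rounds. By (8), the regret is at least $c\min\{dP,N\}$.

The other term follows from the standard hypercube argument (Lattimore and Szepesvári, 2020, Chapter 24). Offer all of $\{-1,1\}^d$, with goal $\mathbf 1\{y\ge0\}$ and standard normal noise. Let $d'=\min\{d,\lfloor\sqrt N\rfloor\}$. Draw the first $d'$ coordinates of $\theta$ independently and uniformly from $\{\pm1/(2\sqrt N)\}$, and set the rest to zero.

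Flipping one sign changes the law of the interaction by at most $1/2$ in relative entropy, and hence by at most $1/2$ in total variation. So any played or recommended action has each of these $d'$ signs wrong with probability at least $1/4$. Since $|\theta^\top\phi|\le1/2$ and $\Psi'>1/3$ on that range, each wrong sign costs at least $1/(3\sqrt N)$. Every decision therefore loses at least $d'/(12\sqrt N)$ in expectation.

This proves the simple-regret bound. The larger of the two cumulative bounds gives the remaining claim. ∎

## Appendix D. Arbitrary Goals

### D.1 An estimator that needs one correct guess out of two

A list of observations *represents* $z$ if $z$ is a combination of the list's vectors with coefficients in $\{-1,0,1\}$.

Suppose that no vector in a list is represented by its predecessors. Then the subset sums of the list are distinct. Its length $\ell$ thus satisfies $2^\ell\le(2\ell K+1)^{d+1}$, which gives $\ell\le D_0:=\lceil Cd\log(2dK)\rceil$.

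Suppose a list represents $z=(1,\phi)$. The first coordinate shows that the coefficients sum to one. Pairing positive and negative terms gives

$$\phi=\phi_{i_0}+\sum_{l=1}^b(\phi_{i_l}-\phi_{j_l}),$$

where all indices are distinct. Let $\phi^{(l)}$ be the partial sum through term $l$, so that $\phi^{(0)}=\phi_{i_0}$ and $\phi^{(b)}=\phi$.

Fix a utility $U$ and two candidates $\Theta',\Theta''\in\mathcal T$. Put

$$E=\Theta''-\Theta',\qquad e_i'=y_i-\Theta'\phi_i,\qquad s_l=\Theta'\phi+E(\phi^{(l-1)}-\phi_{j_l}),$$

and define

$$X(\Theta',\Theta'')=U(\Theta'\phi+e'_{i_0})+\sum_{l=1}^b\big[U(s_l+e'_{i_l})-U(s_l+e'_{j_l})\big].$$

**Lemma 6.** Let the features be fixed, let the noise vectors be i.i.d. with law $F$, and write $\psi(x)=\int U(x+e)\,dF(e)$. If $\Theta'=\Theta$ or $\Theta''=\Theta$, then $\mathbb EX(\Theta',\Theta'')=\psi(\Theta\phi)$.

*Proof.* If $\Theta'=\Theta$, then $e_i'=\varepsilon_i$. The first term has mean $\psi(\Theta\phi)$, and each bracket has mean zero.

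If $\Theta''=\Theta$, then $e_i'=\varepsilon_i+E\phi_i$. The first term has mean $\psi(\Theta'\phi+E\phi^{(0)})$, and bracket $l$ has mean

$$\psi(\Theta'\phi+E\phi^{(l)})-\psi(\Theta'\phi+E\phi^{(l-1)}).$$

The sum telescopes to $\psi(\Theta'\phi+E\phi)=\psi(\Theta\phi)$. ∎

Given $k$ disjoint lists that each represent $z$ and have length at most $D_0$, let $\bar X$ be the average of their statistics. Define

$$\tilde r=\max_{\Theta'\in\mathcal T}\ \min_{\Theta''\in\mathcal T}\bar X(\Theta',\Theta'').$$

Then $\min_{\Theta''}\bar X(\Theta,\Theta'')\le\tilde r\le\max_{\Theta'}\bar X(\Theta',\Theta)$. By Lemma 6, all of the at most $2|\mathcal T|$ averages in these two bounds have mean $\psi(\Theta\phi)$. Each is a sum of at most $kD_0$ independent terms with range at most $1/k$. Hoeffding's inequality gives

$$\Pr\big(|\tilde r-\psi(\Theta\phi)|>\gamma\big)\le4|\mathcal T|\exp(-2k\gamma^2/D_0).\tag{9}$$

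### D.2 Proof of Theorem 4(a)

Let $\Lambda=\log(4N^2A|\mathcal T|/\delta)$. The policy keeps layers $\ell=1,\dots,\lceil\log_2N\rceil$. Layer $\ell$ has $k_\ell=\lceil4^\ell D_0\Lambda\rceil$ initially empty lists.

At each decision, start with all actions active and visit the layers in order. Resolve all choices by fixed rules.

1. If some list in the current layer does not represent some active action, play that action, append the observation to that list, and stop.
2. Otherwise, compute $\tilde r$ for each active action from this layer. Deactivate the actions whose estimates are more than $2\cdot2^{-\ell}$ below the largest, and move to the next layer.

After the last layer, play any active action and discard the observation. By construction, every list has length at most $D_0$.

To apply (9), generate the noise from a separate i.i.d. sequence for each layer, reading the next entry whenever that layer stores an observation. This does not change the law of the interaction.

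The features and utilities are fixed in advance. By induction on $\ell$, the noise sequences of the lower layers determine which decisions reach layer $\ell$, which actions are then active, and which features enter its lists. Conditionally on those sequences, layer $\ell$ has a fixed design and i.i.d. noise. By (9) and a union bound, with probability at least $1-\delta$, every estimate made in every layer $\ell$ is accurate to $2^{-\ell}$.

On this event, an optimal action is never deactivated, and each action that reaches layer $\ell$ has gap at most $8\cdot2^{-\ell}$. Layer $\ell$ stores at most $k_\ell D_0\le2\cdot4^\ell D_0^2\Lambda$ observations. A decision whose observation is discarded has gap at most $4/N$. Therefore

$$\mathrm{Reg}(N)\le4+\sum_{\ell\ge1}8\cdot2^{-\ell}\min\{N,\ 2\cdot4^\ell D_0^2\Lambda\}\le CD_0\sqrt{N\Lambda}.\qquad∎$$

### D.3 Proof of Theorem 4(b)

We are given samples $(\phi_n,b_n)$ with $\phi_n$ uniform on $\{0,1\}^d$. Either the bits $b_n$ are independent and uniform, or

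$$b_n=(\theta^\top\phi_n+e_n)\bmod2$$

for some $\theta\in\{0,1\}^d$ and independent $e_n\sim\mathrm{Bernoulli}(1/4)$.

At decision $n$, offer two actions with feature $\phi_n$. One has the goal "$y$ is even" and the other has the goal "$y$ is odd". Return the outcome $y_n=b_n+2Y_n$, where $Y_n$ is independent and uniform on $[2^d]$. This outcome has $O(d)$ bits.

In the noisy-parity case, $\theta^\top\phi_n+e_n-b_n$ is an even integer in $[0,2d]$. The simulation is therefore within total variation distance $Nd2^{-d}$ of our model with noise $\varepsilon_n=e_n+2Y_n$. In that model, the best action has reward $3/4$.

Choose $N=\mathrm{poly}(d)$ so that the assumed regret bound is at most $N/20$. At a uniformly random decision, the chosen goal then matches $b_n$ with probability at least $0.7-o(1)$. With uniform labels, it matches with probability exactly $1/2$. Running the policy within its polynomial time bound and testing for this match distinguishes the two cases. ∎
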